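\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Y}{\bm{Y}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\R}{\bm{R}}
\newcommand{\Hm}{\bm{H}}
\newcommand{\Pe}{\bm{P}}
\newcommand{\I}{\bm{I}}
\newcommand{\J}{\bm{J}}
\newcommand{\V}{\bm{V}}
\newcommand{\M}{\bm{M}}
\newcommand{\ep}{\bm{\epsilon}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\ga}{\bm{\gamma}}
\newcommand{\te}{\bm{\theta}}
\newcommand{\mY}{\bm{\mu}_Y}
\newcommand{\mX}{\bm{\mu}_X}
\newcommand{\av}{\bm{a}}
\newcommand{\uv}{\bm{u}}
\newcommand{\se}{\sigma_\epsilon}
\newcommand{\sh}{\sigma_\eta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}

\title{Permutation testing with ridge residuals in high-dimensional linear models: limiting level and power}
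\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Double Residualization and Freedman-Lane HD tests permute ridge residuals. They were designed for models with more nuisance covariates than observations, but the existing limit theorem concerns only the first test and a fixed number of covariates. We derive the limiting level and power of both tests for any number of covariates. No sparsity is assumed, the penalties may be random, and the nuisance effects need not be estimated consistently. The formula shows when the tests are conservative and when they fail. It also leads to a modified test, whose permutation variance is asymptotically never too small. For nuisance coefficients of bounded norm we find the largest worst-case local power that a valid test can have, for an arbitrary design, and show that the modified test attains it. For a fixed number of covariates, we replace the known condition that each penalty is $o(n^{1/2})$ by the condition that each is $o(n)$ and their product is $o(n^{3/2})$. The latter rate is sharp.
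\\
\\
\emph{keywords:} Permutation test; Ridge regression; High-dimensional inference; Local power; Cross-validation
\end{abstract}

\section{Introduction}

We study permutation tests for one coefficient in a linear model with $n$ observations and $q$ nuisance covariates, where $q$ may be far larger than $n$. The classical methods of \citet{FL} and \citet{Ken} permute least squares residuals, and their behaviour for fixed $q$ is well understood \citep{AR,DR}. More recent tests have finite-sample guarantees \citep{LB,Guan,WWW,LZZ}. These remove the nuisance effects exactly, which leaves no information when the nuisance covariates span the sample space.

\citet{HTF} proposed to permute ridge residuals instead. Their methods, Double Residualization and Freedman-Lane HD, controlled the type I error rate in many simulations with $q>n$. Their Proposition 1 states that Double Residualization is asymptotically equivalent to the Kennedy test if $q$ is fixed and both penalties are $\op(n^{1/2})$. For $q>n$ they observed that Freedman-Lane HD was conservative, and they offered a correlation inequality as a possible explanation.

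Other analyses of residual randomization compare the test with one that uses the true errors \citep{Tou,GT}. In this way \citet{WLTK} justify a Lasso-based test under sparsity, and \citet{CMJ} obtain approximate error control for a ridge-based Freedman-Lane test. Such a comparison is informative when the residuals can stand in for the errors. With ridge regression and $q>n$ this is often not so, because the fit absorbs a fixed fraction of the noise and leaves a fixed fraction of the signal.

There is also a large literature on related tests that do not use permutations. \citet{SP} assume that the product of two prediction errors is small, and \citet{LZSS} need a ridge estimate that converges faster than $n^{-1/4}$. \citet{ZB} and \citet{SB} allow one nuisance regression to be dense if the other is sparse. \citet{CJN} treat least squares with proportionally many terms. \citet{AKK} derive optimal bias-aware intervals under a known norm bound, conditionally on the covariate of interest. \citet{MMMW} study ridge tuning with sample splitting when $q/n$ converges. These results do not describe the permutation distributions considered here.

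Our main result is an explicit formula for the limiting rejection probability of the tests of \citet{HTF}, with no restriction on $q$. It allows both ridge regressions to be inconsistent. To our knowledge it is the first such result for these tests with $q>n$. For the equicorrelated design of their simulations, it proves that the tests are conservative when $q/n\to\infty$ and the penalties are proportional to $q$. It also shows that Freedman-Lane HD can be very anti-conservative in the same design when $n<q<2n$. Deleting one term from the permuted statistic repairs both distortions. With bounded nuisance coefficients and a suitable penalty, the resulting test has optimal worst-case local power among all tests.

Section \ref{seclow} gives the notation and the sharp penalty condition for fixed $q$. Section \ref{sechigh} contains the general formula, the modified test and the optimality result. Gaussian designs are worked out in Section \ref{secex}. Each result is stated as a proposition and proved in the Supplementary Material.

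\section{Low-dimensional nuisance}\label{seclow}

\subsection{Notation and basic ideas}

Let $\X$ and $\Y$ be $n$-vectors and $\Z$ an $n\times q$ matrix, with
\begin{equation}\label{model}
\Y=\X\beta+\Z\ga+\ep,\qquad \X=\Z\te+\et .
\end{equation}
The vectors $\ep$ and $\et$ are independent, and each has i.i.d.\ entries with mean $0$. Their distributions may depend on $n$, provided that the third absolute moments stay bounded and the variances have positive limits $\se^2$ and $\sh^2$. We test $H_0:\beta=0$ and consider $\beta=\xi n^{-1/2}$ with $\xi$ fixed. Put $\delta=\xi\sh/\se$.

Let $\Hm_\lambda=\Z(\Z'\Z+\lambda\I)^{-1}\Z'$ and $\R_\lambda=\I-\Hm_\lambda$. For $\lambda=0$ we take the limit as $\lambda\downarrow0$. The penalties $\lambda$ and $\lambda_X$ may depend on the observations and on auxiliary randomness, and we count them as part of the data. We abbreviate $\R=\R_\lambda$, $\Hm=\Hm_\lambda$ and $\R_X=\R_{\lambda_X}$. Further, $\J=n^{-1}\bm 1\bm 1'$, $\av^\circ=(\I-\J)\av$, and $\rho$ is the sample correlation.

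Let $\Pe_1=\I$ and let $\Pe_2,\dots,\Pe_w$ be uniform random permutation matrices, independent of each other and of the data. Every test computes statistics $T_1,\dots,T_w$ and rejects if
\begin{equation}\label{pval}
p=2w^{-1}\min\big\{|\{j:T_j\geq T_1\}|,\ |\{j:T_j\leq T_1\}|\big\}\leq\alpha .
\end{equation}
Here $\alpha\in(0,1)$ and $w\geq2/\alpha$ are fixed. The Kennedy test uses $T_j=\rho(\Pe_j\R_0\Y,\R_0\X)$. Double Residualization uses $T_j=\rho((\Pe_j\R+\Hm)\Y,\R_X\X)$.

Let $G(m,v)$ be the probability of \eqref{pval} when the statistics are independent, $T_1\sim N(m,v)$ and $T_2,\dots,T_w\sim N(0,1)$. Then $G(0,1)=\alpha_w:=2\lfloor w\alpha/2\rfloor/w$. The function $G(m,v)$ increases strictly in $|m|$, and $G(0,v)$ increases strictly in $v$ (Lemma \ref{lemrank}). For $v>0$ and $w\to\infty$, $G(m,v)$ tends to
$$G_\infty(m,v)=\mathbb{P}\big(|N(m,v)|>z_{1-\alpha/2}\big).$$

\subsection{Choice of penalties}\label{secfixed}

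Suppose that $q$ is fixed and that the rows $(X_i,\bm z_i',\epsilon_i)$ are i.i.d.\ from a fixed distribution, with $\epsilon_i$ independent of the covariates. Let $\Z$ contain a column of ones. Assume that $\bm\Sigma=\E\bm z_i\bm z_i'$ is finite and invertible, and put $\V=\mathrm{cov}(\bm z_i)$. In this setting $\te$ is just the population least squares coefficient, so no model for $X_i$ given $\bm z_i$ is imposed.

Let both penalties be $\op(n)$ and let $\lambda\lambda_X/n^{3/2}\to c<\infty$ in probability. Proposition \ref{propfixed} shows that the rejection probability of Double Residualization tends to
\begin{equation}\label{fixedlim}
G\Big(\delta+\frac{c\Delta}{\se\sh},1\Big),\qquad
\Delta=\tilde\ga'\V\tilde\te-\frac{(\ga'\V\tilde\ga)(\ga'\V\tilde\te)}{\se^2+\ga'\V\ga},
\end{equation}
where $\tilde\ga=\bm\Sigma^{-1}\ga$ and $\tilde\te=\bm\Sigma^{-1}\te$. If $c=0$, the test is asymptotically equivalent to the Kennedy test.

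For equal penalties, the admissible rate thus improves from $\op(n^{1/2})$ to $\op(n^{3/4})$. It cannot be improved further. Indeed, take an intercept and one standardized covariate, with $\ga=\te=(0,1)'$. Then $\Delta=\se^2/(1+\se^2)$, so the limiting level exceeds $\alpha_w$ for every $c>0$.

\section{High-dimensional nuisance}\label{sechigh}

From now on $q$, $\Z$, $\ga$ and $\te$ may depend on $n$ in any way. We treat $\Z$ as fixed. A random design that is independent of $(\ep,\et)$ is handled by conditioning. The columns of $\Z$ are centered, which corresponds to fitting an unpenalized intercept. Intercepts in \eqref{model} then have no effect on any statistic.

Table \ref{tab} lists four tests. The first three are due to \citet{HTF}: Double Residualization (DR), and Freedman-Lane HD with the partial (FLH1) or semi-partial (FLH2) correlation. The fourth is introduced in Section \ref{secnew}. If a test does not use $\lambda_X$, we put $\lambda_X=\lambda$.

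\begin{table}[h!]
\centering
\caption{The four tests. The last three columns are used in \eqref{kappa} and \eqref{mv}.}\label{tab}
\begin{tabular}{llllll}
\hline
Method & $T_1$ & $T_j$, $j\geq2$ & $l$ & $b$ & $\chi$\\ \hline
DR & $\rho(\Y,\R_X\X)$ & $\rho((\Pe_j\R+\Hm)\Y,\R_X\X)$ & $1$ & $r_X$ & $1$\\
FLH1 & $\rho(\R\Y,\R_X\X)$ & $\rho(\R(\Pe_j\R+\Hm)\Y,\R_X\X)$ & $r$ & $rr_X$ & $1$\\
FLH2 & $\rho(\R\Y,\X)$ & $\rho(\R(\Pe_j\R+\Hm)\Y,\X)$ & $r$ & $r$ & $1$\\
RFL & $\rho(\R\Y,\X)$ & $\rho(\R\Pe_j\R\Y,\X)$ & $r$ & $r$ & $0$\\ \hline
\end{tabular}
\end{table}

\subsection{Freedman-Lane HD and Double Residualization}\label{secmain}

Let $0=d_1\leq\dots\leq d_n$ be the eigenvalues of $\Z\Z'$, with orthonormal eigenvectors $\uv_k$ and $\uv_1=n^{-1/2}\bm 1$. For a sequence $F=(F_1,\dots,F_n)$ write
$$\tau(F)=n^{-1}\sum_{k=1}^nF_k,\qquad [F]=\sum_{k=2}^nF_k\uv_k\uv_k' .$$
Products of sequences are taken entrywise. Let $\mY=\Z(\ga+\beta\te)$ and $\mX=\Z\te$ be the mean vectors, and put
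$$f_k=\uv_k'\mY,\qquad g_k=\uv_k'\mX,\qquad y_k=\se^2+f_k^2,\qquad x_k=\sh^2+g_k^2 .$$

Suppose that, with probability tending to one, $\lambda$ lies in a non-random interval $[\underline\lambda,\overline\lambda]\subset[0,\infty)$, which may depend on $n$. Suppose the same for $\lambda_X$, with its own interval. Let
$$r_k=\underline\lambda/(d_k+\underline\lambda),\qquad h_k=1-r_k,$$
where $r_k=1$ if $d_k=0$. Define $\bar r$ in the same way from $\overline\lambda$, and $r_X,\bar r_X$ from the interval for $\lambda_X$. The sequence $e=(\bar r-r)+(\bar r_X-r_X)$ measures the randomness of the penalties. For non-random penalties we take $e=0$.

With $l$, $b$ and $\chi$ from Table \ref{tab}, define
\begin{equation}\label{kappa}
\kappa=\left\{\frac{\tau(l^2)\tau(r^2y)+\chi\tau(l^2h^2y)}{\tau(l^2y)}\right\}^{1/2},\qquad
\phi=(\kappa-\chi h)b,\qquad s=\{\tau(r^2y)\tau(b^2x)\}^{1/2},
\end{equation}
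\begin{equation}\label{mv}
m_n=\frac{\sqrt n\,\tau(\phi fg)+\xi\sh^2\tau(\phi)}{s},\qquad
v_n=\frac{\tau\big(\phi^2(xy-f^2g^2)\big)}{s^2}.
\end{equation}

Call a sequence of $n$-vectors \emph{regular} if it can be written as $\av_1+\av_2$ with $\sum_i|a_{1i}|^3=\Op(n)$ and $\|\av_2\|=\op(\sqrt n)$. We use three conditions.
\begin{itemize}
\item[(A)] $\tau(r)$ and $\tau(r_X)$ are bounded away from $0$, and $\tau(e(x+y))\to0$.
\item[(B)] For every product $F$ of one, two or three factors from $\{r,r_X\}$, the vectors $[F]\mY$ and $[F]\mX$ are regular.
\item[(C)] $\sqrt n\,\tau(bfg)=O(1+|m_n|)$ and $\sqrt n\,\tau(e|fg|)=o(1+|m_n|)$.
\end{itemize}
The requirements involving $e$ are void for non-random penalties. Condition (A) asks that a positive fraction of the degrees of freedom remains. Condition (B) allows the signal left in the residuals to be as large as the noise, as long as it is not concentrated on a few observations. The first part of (C) only excludes cancellation between diverging terms in $m_n$.

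Our main result, Proposition \ref{propmain}, is that under these conditions each test satisfies
\begin{equation}\label{main}
\mathbb{P}(p\leq\alpha)=G(m_n,v_n)+o(1).
\end{equation}
There are thus two possible distortions under $H_0$. Confounding that survives the ridge regressions shifts $m_n$. A mismatch between the sampling variance and the permutation variance moves $v_n$ away from $1$. If $m_n\to0$, the limiting level is at most $\alpha_w$ if and only if $\limsup v_n\leq1$. Section \ref{secequi} gives examples on both sides.

\subsection{Reduced Freedman-Lane HD}\label{secnew}

For least squares, $\R_0\Hm_0=\bm 0$, so the fitted values drop out of the Freedman-Lane statistic. For ridge regression they do not. We propose to delete them from the permuted statistics of FLH2 and to leave $T_1$ unchanged. We call this test \emph{Reduced Freedman-Lane HD} (RFL); see Algorithm \ref{alg}. For $\lambda=0$ it is the classical Freedman-Lane test. The numerator $\X'\R\Y$ of its observed statistic is familiar from ridge regression with $\beta$ unpenalized \citep[see][]{AKK}.

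\begin{algorithm}[h!]
\caption{Reduced Freedman-Lane HD}\label{alg}
\begin{algorithmic}[1]
\STATE Center the columns of $\Z$ and compute $\R=\R_\lambda$.
\STATE Put $T_1=\rho(\R\Y,\X)$.
\FOR{$2\leq j\leq w$}
\STATE Draw $\Pe_j$ and put $T_j=\rho(\R\Pe_j\R\Y,\X)$.
\ENDFOR
\RETURN the $p$-value in \eqref{pval}.
\end{algorithmic}
\end{algorithm}

For this test the first part of (C) holds automatically, and
\begin{equation}\label{vnew}
v_n=1-\frac{\tau(r^2f^2)}{\tau(r^2y)}\cdot\frac{\tau(r^2g^2)}{\tau(r^2x)}\ \leq\ 1 .
\end{equation}
Hence, under (A)--(C), RFL is asymptotically valid whenever $\mY'[r]\mX=o(\sqrt n)$, even if both ridge regressions are inconsistent. If at least one of $\|[r]\mY\|$ and $\|[r]\mX\|$ is $o(\sqrt n)$, then $v_n\to1$. In that case the condition $\mY'[r]\mX=o(\sqrt n)$ is necessary and sufficient for the level to tend to $\alpha_w$.

\subsection{Bounded nuisance coefficients}\label{secball}

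Now let $\|\ga\|$ and $\|\te\|$ be bounded, and let the upper endpoints for the penalties be $o(\sqrt n)$. The confounding term then vanishes for every design (Proposition \ref{propball}). If moreover $\tau(r)\to1$ and $\tau(r_X)\to1$, all four tests are asymptotically equivalent to the oracle test
\begin{equation}\label{oracle}
T_j=\rho\big(\Pe_j(\Y-\mY),\X-\mX\big).
\end{equation}
For $q=o(n)$ we can take the lower endpoints to be $0$. So in this model the conclusion of \citet{HTF} holds for all $\op(\sqrt n)$ penalties and all $q=o(n)$. Since $\tau(h)\leq\mathrm{tr}(\Z\Z')/(n\underline\lambda)$, suitable penalties also exist for arbitrarily large $q$ if $\mathrm{tr}(\Z\Z')=o(n^{3/2})$.

For a general design, suppose that the empirical distribution of $d_1/\sqrt n,\dots,d_n/\sqrt n$ converges weakly to a law $Q$ on $[0,\infty]$. This always holds along subsequences. Let
$$\pi=Q(\{0\}),$$
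which is informally the fraction of eigenvalues that are $o(\sqrt n)$. Proposition \ref{propopt} shows that, with Gaussian errors, no test that is valid for all bounded coefficients has worst-case local power above
\begin{equation}\label{env}
G_\infty(\delta\sqrt\pi,1).
\end{equation}
This is the power of the oracle with $\pi n$ observations. For $\pi=0$ it equals $\alpha$.

For $\pi>0$, let $\lambda=\lambda_X$ and let $\lambda/\sqrt n$ tend to $0$ slowly enough. Then RFL, FLH1 and FLH2 are valid and have limiting power $G(\delta\sqrt\pi,1)$, which tends to \eqref{env} as $w\to\infty$. With the same penalties DR has limiting level $G(0,1/\pi)$, so it is anti-conservative unless $\pi=1$. RFL stays valid if the penalty is smaller than this, provided that $\tau(r)$ is bounded away from $0$.

\section{Gaussian designs}\label{secex}

\subsection{Equicorrelated covariates}\label{secequi}

In most simulations of \citet{HTF}, the $q+1$ covariates are standard normal with a common correlation $\rho'\in(0,1)$. Let $q\geq n$ and let $\ga$ be any vector, sparse or dense, for which the variance of the outcome stays bounded. Let the penalties be asymptotically proportional to $q$. Proposition \ref{propequi} shows that the level of RFL then tends to $\alpha_w$.

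If $q/n\to\infty$, the other three tests are strictly conservative and have lower local power than RFL. For FLH1 and FLH2,
\begin{equation}\label{flat}
\sqrt{v_n}\ \to\ \frac{\sqrt{r_*^2+(1-r_*)^2}-(1-r_*)}{r_*}<1,\qquad r_*=\lim\frac{\lambda}{\lambda+(1-\rho')q}.
\end{equation}
For example, $r_*=0.9$ gives a level of about $0.029$ for $\alpha=0.05$ and large $w$.

Conservativeness is not a general property, however. Let $\ga=\bm 0$ and $n/q\to c<1$. For FLH2, the limit of $v_n$ approaches $c/(1-c)$ as the limit of $\lambda/q$ decreases to $0$. Thus small penalties make the test anti-conservative if $c>1/2$. For $c=0.8$, $\alpha=0.05$ and large $w$, the limiting level approaches $0.33$.

\subsection{Cross-validated penalties}\label{seccv}

\citet{HTF} select the penalties by 10-fold cross-validation. It is known that regularization which is good for prediction can bias inference \citep{Cher,MMMW}. Here the effect can be extreme. Take independent standard normal nuisance covariates, with
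\begin{equation}\label{cvex}
q/\sqrt n\to\infty,\qquad q/n\to0,\qquad \ga=\te=n^{-1/2}(1,\dots,1)' .
\end{equation}
Proposition \ref{propcv} shows that cross-validation selects penalties of order $n$, and that the level of all four tests then tends to $1$. With penalties $\op(\sqrt n)$, all four are equivalent to the oracle test in the same model.

\section{Discussion}

Formula \eqref{main} describes ridge-based permutation tests in the regime for which they were designed. It separates a variance error, which comes from the permutation scheme, from a bias, which comes from the penalty. The modified test removes the anti-conservative part of the variance error at no computational cost. For bounded coefficients, a penalty of order $o(\sqrt n)$ removes the bias, and a suitable such penalty gives the best possible worst-case power.

The results have limitations. They are asymptotic, and we have not run simulations. For growing $q$ they assume homoscedastic errors in both equations of \eqref{model}. They do not cover sign-flipping, a multi-dimensional $\beta$, or fits that nearly interpolate. Random penalties must be stable in the sense of (A) and (C). For cross-validation we have verified this only in the setting of Section \ref{seccv}. Finally, the bound \eqref{env} concerns validity given $\Z$, and knowledge of the distribution of $\Z$ may allow more power.

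\newpage
\section*{Supplementary material}

We begin with three lemmas. Throughout, $K$ is a constant that does not depend on $n$ and may change from line to line.

\begin{lemma}\label{lemrank}
(a) $G(m,v)=\E\psi(m+\sqrt vN)$, where $N\sim N(0,1)$ and $\psi(t)$ is even and increases strictly to $1$ in $|t|$.

(b) Let $W$ be a function of the data that converges in law to $N(m,v)$, $v\geq0$. Let $V_j=V(\mathrm{data},\Pe_j)$ have a conditional law, given the data, that converges to $N(0,1)$ in probability. Suppose that for $j\geq2$, with probability tending to one, $T_1-T_j$ has the sign of $W-V_j+\op(1)$. Then $\mathbb{P}(p\leq\alpha)\to G(m,v)$. Two tests with the same $W$ and $V_j$ have equal $p$-values with probability tending to one.
\end{lemma}

\begin{proof}
(a) Put $k=\lfloor w\alpha/2\rfloor$, so that $1\leq k<w/2$. Given $T_1=t$, the number of smaller statistics is binomial with parameters $w-1$ and $u=\Phi(t)$. We reject if it is at most $k-1$ or at least $w-k$. The probability $\psi$ of this event is symmetric about $u=1/2$ and tends to $1$ as $u\to1$. Its derivative in $u$ is a positive multiple of $u^{w-1-k}(1-u)^{k-1}-u^{k-1}(1-u)^{w-1-k}$, which is positive for $1/2<u<1$.

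(b) The $V_j$ are conditionally i.i.d. Hence $(W,V_2,\dots,V_w)$ converges to a vector of independent normal variables, which has no ties almost surely.
\end{proof}

\begin{lemma}\label{lemmom}
For a non-random vector $\av$ and matrix $\M$,
$$\E|\av'\ep|^3\leq K\|\av\|^3,\qquad \E|\ep'\M\et|^3\leq K\|\M\|_F^3 .$$
If $\M$ is symmetric with bounded operator norm, then $\M\ep$ is regular and $\ep'\M\ep=\se^2\,\mathrm{tr}\,\M+\op(n)$. The same statements hold for $\et$.
\end{lemma}

\begin{proof}
The first bound follows from the Marcinkiewicz-Zygmund and Minkowski inequalities. Conditioning on $\et$ gives $\E|\ep'\M\et|^3\leq K\E\|\M\et\|^3$. By Minkowski's inequality in $L^{3/2}$,
$$(\E\|\M\et\|^3)^{2/3}\leq\sum_i(\E|(\M\et)_i|^3)^{2/3}\leq K\|\M\|_F^2 .$$
Regularity follows from the first bound, applied to each row of $\M$. The off-diagonal part of $\ep'\M\ep$ has mean $0$ and variance $O(n)$. The centered diagonal part has $L^{3/2}$-norm $O(n^{2/3})$, again by the Marcinkiewicz-Zygmund inequality.
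\end{proof}

\begin{lemma}\label{lemperm}
Let $\av,\bm c$ be centered vectors that are functions of the data, and let $\Pe=\Pe_j$, $j\geq2$.

(a) Given the data, $\Pe\av$ has mean $\bm 0$ and covariance matrix $\|\av\|^2(\I-\J)/(n-1)$. In particular, $\bm c'\Pe\av=\Op(\|\av\|\|\bm c\|/\sqrt n)$.

(b) Suppose that $\av$ and $\bm c$ are regular and that $\|\av\|^2/n$ and $\|\bm c\|^2/n$ are bounded away from $0$ in probability. Then the conditional law of $\sqrt n\,\bm c'\Pe\av/(\|\av\|\|\bm c\|)$ converges to $N(0,1)$ in probability.

(c) If $\av$ is regular and $l$ is a non-random sequence in $[0,1]$, then
$$\|[l]\Pe\av+\bm c\|=\{\tau(l^2)\|\av\|^2+\|\bm c\|^2\}^{1/2}+\op(\sqrt n).$$
\end{lemma}

\begin{proof}
Part (a) holds because the entries of $\Pe\av$ are exchangeable and sum to $0$.

For (b), the two components of a regular vector may be taken centered. By (a) we may discard the components of norm $\op(\sqrt n)$. Put $\sigma^2=\|\av\|^2\|\bm c\|^2/(n-1)$. By \citet{Bol}, the Kolmogorov distance between the conditional law of $\bm c'\Pe\av/\sigma$ and $N(0,1)$ is at most $K\sum_i|a_i|^3\sum_i|c_i|^3/(n\sigma^3)$. This is $\Op(n^{-1/2})$.

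For (c), condition on the data and call the left side $\Psi$. By (a), $\E\Psi^2=\{\tau(l^2)+O(n^{-1})\}\|\av\|^2+\|\bm c\|^2$. The random transposition walk has spectral gap $2/n$ \citep{DS}. This means that
$$\mathrm{var}(\Psi)\leq\frac1{2n}\sum_{i,i'}\E(\Psi-\Psi^{ii'})_+^2 ,$$
where $\Psi^{ii'}$ is the value after swapping entries $i$ and $i'$ of $\Pe\av$. As a function of $\Pe\av$, $\Psi$ is convex and has a subgradient $\bm t$ with $\|\bm t\|\leq1$. So $(\Psi-\Psi^{ii'})_+\leq2\|\av\|_\infty|t_i-t_{i'}|$. Since $\sum_{i,i'}(t_i-t_{i'})^2\leq2n$, we get $\mathrm{var}(\Psi)\leq4\|\av\|_\infty^2$. By regularity this is $\op(n)$.
\end{proof}

\bigskip
The next proposition is the result of Section \ref{secfixed}.

\begin{proposition}\label{propfixed}
In the setting of Section \ref{secfixed}, let $\lambda,\lambda_X=\op(n)$ and $\lambda\lambda_X/n^{3/2}\to c\in[0,\infty)$ in probability. Then the rejection probability of Double Residualization tends to \eqref{fixedlim}. If $c=0$, its $p$-value equals that of the Kennedy test with probability tending to one.
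\end{proposition}

\begin{proof}
We have $\Z'\Z/n\to\bm\Sigma$ and $\hat\V=\Z'(\I-\J)\Z/n\to\V$ in probability, $\Z'\ep=\Op(\sqrt n)$ and $\Z'\et=\op(n)$. The least squares coefficients $\hat\ga,\hat\te$ of $\Y$ and $\X$ on $\Z$ are consistent. Write $\R\Y=\R_0\Y+\Z\bm d_Y$ and $\R_X\X=\R_0\X+\Z\bm d_X$, where
$$\bm d_Y=\lambda(\Z'\Z+\lambda\I)^{-1}\hat\ga=\frac\lambda n\{\tilde\ga+\op(1)\},\qquad \bm d_X=\frac{\lambda_X}n\{\tilde\te+\op(1)\}.$$
Both $(\R\Y)^\circ$ and $\R_0\Y$ are within $\op(\sqrt n)$ of $\ep^\circ$ in norm. Both $(\R_X\X)^\circ$ and $\R_0\X$ are within $\op(\sqrt n)$ of $\et^\circ$.

Up to a positive common factor, the Kennedy statistics are $S_j^K=(\Pe_j\R_0\Y)'\R_0\X$. Since $\ep'\Hm_0\et=\op(\sqrt n)$,
$$S_1^K=\ep'\R_0\et+\beta\|\R_0\et\|^2=\ep'\et+\sqrt n\,\xi\sh^2+\op(\sqrt n).$$
So $W^K=S_1^K/(\sqrt n\se\sh)$ converges to $N(\delta,1)$. For $j\geq2$ put $V_j=(\Pe_j\ep^\circ)'\et^\circ/(\sqrt n\se\sh)$. By Lemma \ref{lemperm}, the Kennedy test satisfies Lemma \ref{lemrank}(b) with $W^K$ and these $V_j$.

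For Double Residualization, $T_j$ is proportional to $(C+S_j)/D_j$, where
$$C=(\Hm\Y)'(\R_X\X)^\circ,\qquad S_j=(\Pe_j\R\Y)'(\R_X\X)^\circ,\qquad D_j=\|((\Pe_j\R+\Hm)\Y)^\circ\|.$$
Thus $T_1-T_j$ has the sign of
\begin{equation}\label{signfixed}
S_1+(D_j/D_1-1)(C+S_1)-S_j .
\end{equation}
Let $j\geq2$. Using $\Z'\R_0=\bm 0$, $\Hm\Y=\Z(\hat\ga-\bm d_Y)$ and Lemma \ref{lemperm}(a), we find
\begin{align*}
S_j&=\sqrt n\se\sh V_j+\op(\sqrt n),\\
S_1&=S_1^K+n\bm d_Y'\hat\V\bm d_X=S_1^K+c\sqrt n\,\tilde\ga'\V\tilde\te+\op(\sqrt n),\\
C&=n(\hat\ga-\bm d_Y)'\hat\V\bm d_X=\lambda_X\{\ga'\V\tilde\te+\op(1)\},\\
D_j^2-D_1^2&=2(\Pe_j\R\Y-\R\Y)'(\Hm\Y)^\circ=\Op(\sqrt n)-2\lambda\{\ga'\V\tilde\ga+\op(1)\}.
\end{align*}
As $D_1^2/n\to\se^2+\ga'\V\ga$, it follows that
$$\frac{D_j}{D_1}-1=-\frac\lambda n\Big\{\frac{\ga'\V\tilde\ga}{\se^2+\ga'\V\ga}+\op(1)\Big\}+\Op(n^{-1/2}).$$
The last term times $C$ is $\op(\sqrt n)$, because $\lambda_X=\op(n)$. Hence \eqref{signfixed}, divided by $\sqrt n\se\sh$, equals $W^K+c\Delta/(\se\sh)-V_j+\op(1)$. Now apply Lemma \ref{lemrank}(b).
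\end{proof}

\bigskip
We turn to the main result, described in Sections \ref{secmain} and \ref{secnew}.

\begin{proposition}\label{propmain}
Consider model \eqref{model} with $\beta=\xi n^{-1/2}$ and any sequence of centered designs $\Z$, with any number of columns. For each test in Table \ref{tab}, conditions (A)--(C) imply
$$\mathbb{P}(p\leq\alpha)-G(m_n,v_n)\to0,$$
with $m_n$ and $v_n$ as in \eqref{mv}. For RFL, the first part of (C) follows from (A) and (B), and $v_n$ equals \eqref{vnew}.
\end{proposition}

\begin{proof}
The sequences $r$ and $r_X$ are nonincreasing. So $\tau(b)\geq\tau(rr_X)\geq\tau(r)\tau(r_X)$, by Chebyshev's sum inequality. With (A), this shows that $s$ and $\tau(l^2y)$ are bounded away from $0$. For DR we have $1/2\leq\kappa^2\leq1$, and for the other tests $\tau(r^2)\leq\kappa^2\leq2$. Since $\phi=(\kappa-\chi)b+\chi rb$, condition (B) shows that $[\phi]\mY$ and $[\phi]\mX$ are regular and that $s$ and $v_n$ are bounded.

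\emph{Step 1: the statistics.} A hat on a sequence means that it is evaluated at the actual penalties. The matrix $\I-\J$ commutes with $\R$, $\R_X$ and $\Pe_j$. Hence, up to a positive common factor,
$$T_1=\frac{\Y'[\hat b]\X}{\hat D_1},\qquad T_j=\frac{\hat S_j+\chi\Y'[\hat h\hat b]\X}{\hat D_j}\quad(j\geq2),$$
where
$$\hat S_j=(\Pe_j[\hat r]\Y)'[\hat b]\X,\qquad \hat D_1=\|[\hat l]\Y\|,\qquad \hat D_j=\|[\hat l]\Pe_j[\hat r]\Y+\chi[\hat l\hat h]\Y\| .$$
Steps 2 and 3 show that all denominators are positive with probability tending to one. Then $T_1-T_j$ has the sign of
\begin{equation}\label{sign}
(\hat D_j/\hat D_1)\Y'[\hat b]\X-\chi\Y'[\hat h\hat b]\X-\hat S_j .
\end{equation}
Let $S_j,D_1,D_j$ be the same quantities without hats.

\emph{Step 2: removing the hats.} We work on the event that both penalties lie in their intervals. If $\lambda>\underline\lambda$, then
$$\hat r_k-r_k=(\bar r_k-r_k)\cdot\frac{(\lambda-\underline\lambda)(d_k+\overline\lambda)}{(\overline\lambda-\underline\lambda)(d_k+\lambda)} .$$
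The last factor lies in $[0,1]$ and is nonincreasing in $k$. If $\lambda=\underline\lambda$, take this factor to be $0$. The same holds for $\lambda_X$.

Let $F$ be a fixed polynomial in $r$ and $r_X$. By telescoping each monomial, $\hat F-F$ is a fixed linear combination of sequences $\omega\tilde e$. Here $\tilde e$ is $\bar r-r$ or $\bar r_X-r_X$, and $\omega$ is random, nonincreasing and $[0,1]$-valued. In particular $|\hat F-F|\leq Ke$. By (A), $\E\|[e]\Y\|^2+\E\|[e]\X\|^2=o(n)$, so
\begin{equation}\label{norms}
\|[\hat F-F]\Y\|+\|[\hat F-F]\X\|=\op(\sqrt n).
\end{equation}
The vectors $[r]\Y$ and $[b]\X$ are regular, by (B) and Lemma \ref{lemmom}. Since $\tau(e)\to0$, Lemma \ref{lemperm}(a) gives $\|[e]\Pe_j[r]\Y\|=\op(\sqrt n)$. This, \eqref{norms} and Lemma \ref{lemperm}(a) show that $\hat S_j-S_j$, $\hat D_1-D_1$ and $\hat D_j-D_j$ are $\op(\sqrt n)$.

We next claim that
\begin{equation}\label{bil}
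\Y'[\hat F-F]\X=\op\big(\sqrt n(1+|m_n|)\big).
\end{equation}
Write $\Y=\mY+\ep+\beta\et$. The contribution of $\beta\et$ is $\op(\sqrt n)$, by \eqref{norms}. The product of the two mean vectors contributes at most $Kn\tau(e|fg|)$, which is covered by (C). What remains is a linear combination of sums $\sum_{k\geq2}\omega_k\zeta_k$, with
$$\zeta_k=\tilde e_k\{f_k\uv_k'\et+g_k\uv_k'\ep+(\uv_k'\ep)(\uv_k'\et)\}.$$
Summation by parts bounds such a sum in absolute value by $\max_i|\sum_{k=2}^i\zeta_k|$, which does not involve the penalties. By Lemma \ref{lemmom}, for all $i\leq i'$,
$$\E\Big|\sum_{k=i}^{i'}\zeta_k\Big|^3\leq\Big(\sum_{k=i}^{i'}t_k\Big)^{3/2},\qquad t_k=Ke_k(x_k+y_k).$$
By Theorem 1 of \citet{Mor}, such bounds imply $\E\max_i|\sum_{k=2}^i\zeta_k|^3\leq K(\sum_kt_k)^{3/2}$, whatever the dependence among the $\zeta_k$. By (A) the right side is $o(n^{3/2})$. This proves \eqref{bil}.

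\emph{Step 3: the denominators.} For a bounded non-random sequence $F$, Lemma \ref{lemmom} gives
$$\|[F](\mY+\ep)\|^2=n\tau(F^2y)+\op(n)+\Op(\|[F]\mY\|).$$
Since $\|[F]\mY\|^2\leq n\tau(F^2y)$ and $\|\beta\et\|=\Op(1)$, we obtain
\begin{equation}\label{lengths}
\|[F]\Y\|=\{n\tau(F^2y)\}^{1/2}+\op(\sqrt n),\qquad \|[F]\X\|=\{n\tau(F^2x)\}^{1/2}+\op(\sqrt n),
\end{equation}
the second statement by the same argument. In particular $D_1=\{n\tau(l^2y)\}^{1/2}+\op(\sqrt n)$. Lemma \ref{lemperm}(c) and \eqref{lengths} give
$$D_j=\{n\tau(l^2)\tau(r^2y)+\chi n\tau(l^2h^2y)\}^{1/2}+\op(\sqrt n).$$
Hence $\hat D_j/\hat D_1=\kappa+\op(1)$.

\emph{Step 4: the limit.} For $F=b$ and for $F=\phi$, Lemma \ref{lemmom} and (B) give
\begin{equation}\label{expand}
\Y'[F]\X=n\tau(Ffg)+\sqrt n\,\xi\sh^2\tau(F)+\{[F](\mY+\ep)\}'\et+\ep'[F]\mX+\op(\sqrt n).
\end{equation}
The third and fourth terms are $\Op(\sqrt n)$. So by (C), $\Y'[b]\X=\Op(\sqrt n(1+|m_n|))$. By Steps 2 and 3, expression \eqref{sign} divided by $\sqrt ns$ therefore equals
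$$W-V_j+\op(1+|m_n|),\qquad W=\frac{\Y'[\phi]\X}{\sqrt ns},\quad V_j=\frac{S_j}{\sqrt ns}.$$
By Lemma \ref{lemperm}(b) and \eqref{lengths}, $V_j$ is conditionally asymptotically $N(0,1)$.

It suffices to consider subsequences along which $s$, $\tau(\phi^2y)$ and $\tau(\phi^2g^2)$ converge and $m_n$ has a limit in $[-\infty,\infty]$. Take $F=\phi$ in \eqref{expand} and divide by $\sqrt n$. The vectors $[\phi](\mY+\ep)$ and $[\phi]\mX$ are regular, so Lyapunov's theorem applies after their negligible components are dropped. Given $\ep$, the third term is asymptotically normal with the non-random variance $\lim\sh^2\tau(\phi^2y)$. The fourth term is a function of $\ep$ and is asymptotically normal with variance $\lim\se^2\tau(\phi^2g^2)$. The two terms are thus asymptotically independent. Since $\sh^2y+\se^2g^2=xy-f^2g^2$, we conclude that $W-m_n$ converges to $N(0,\lim v_n)$.

If $m_n$ has a finite limit, Lemma \ref{lemrank}(b) gives the result. Otherwise $T_1$ is the strict maximum or minimum with probability tending to one, and $G(m_n,v_n)\to1$ as well.

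For RFL, $\kappa^2=\tau(r^2)$ and $\phi=\kappa r$. Thus $\sqrt n\tau(bfg)=sm_n/\kappa+O(1)$, which is the first part of (C). Finally, \eqref{vnew} follows from the identity
$$\tau(r^2)\,\tau\big(r^2(\se^2\sh^2+\sh^2f^2+\se^2g^2)\big)=\tau(r^2y)\tau(r^2x)-\tau(r^2f^2)\tau(r^2g^2).$$
\end{proof}

\bigskip
The following two propositions are used in Section \ref{secball}.

\begin{proposition}\label{propball}
Let $\|\ga\|$ and $\|\te\|$ be bounded. Suppose that the upper endpoints for both penalties are $o(\sqrt n)$, that $\tau(e)\to0$, and that $\tau(r)$ and $\tau(r_X)$ are bounded away from $0$.

(a) Conditions (A)--(C) hold. RFL rejects with probability $G(\delta\tau(r)/\tau(r^2)^{1/2},1)+o(1)$.

(b) If $\tau(r)\to1$ and $\tau(r_X)\to1$, then with probability tending to one all four tests have the same $p$-value as the oracle test \eqref{oracle}. If $q=o(n)$, so does the Kennedy test.

(c) Let $\pi>0$ and $\lambda=\lambda_X=c_n\sqrt n$, with non-random $c_n\to0$ slowly enough. Then $(m_n,v_n)\to(\delta\sqrt\pi,1)$ for FLH1, FLH2 and RFL, and $(m_n,v_n)\to(\delta,1/\pi)$ for DR.
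\end{proposition}

\begin{proof}
(a) Let $F$ be $e$ or a non-empty product of factors from $\{r,r_X\}$. Then $\max_kd_kF_k=o(\sqrt n)$. Moreover $f_k=g_k=0$ if $d_k=0$, and
$$\sum_{d_k>0}f_k^2/d_k\leq\|\ga+\beta\te\|^2,\qquad\sum_{d_k>0}g_k^2/d_k\leq\|\te\|^2 .$$
Hence
\begin{equation}\label{small}
\sum_kF_k(f_k^2+g_k^2+|f_kg_k|)=o(\sqrt n).
\end{equation}
This gives (A)--(C). The rejection probability follows from \eqref{mv} and \eqref{vnew}.

(b) For DR, $\kappa^2=1-2\tau(rhy)/\tau(y)$. By \eqref{small}, all four tests have $\kappa\to1$, $\tau((\phi-1)^2)\to0$ and $s\to\se\sh$. Further, $[r]\Y$ and $[b]\X$ are within $\op(\sqrt n)$ of $\ep^\circ$ and $\et^\circ$. So \eqref{expand} and Lemmas \ref{lemmom} and \ref{lemperm}(a) give
$$W=\frac{\ep'\et}{\sqrt n\se\sh}+\delta+\op(1),\qquad V_j=\frac{(\Pe_j\ep^\circ)'\et^\circ}{\sqrt n\se\sh}+\op(1).$$
The oracle and Kennedy statistics have denominators that do not depend on $j$. Their scaled numerators have these same expansions. For the Kennedy test this is because $\R_0\Y=\R_0(\ep+\beta\et)$, $\R_0\X=\R_0\et$ and $\|\I-\R_0\|_F^2\leq q=o(n)$. Apply Lemma \ref{lemrank}(b).

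(c) For $\lambda=c\sqrt n$ with fixed $c>0$, we have $\tau(r^i)\to\int\{c/(c+t)\}^idQ(t)$. This tends to $\pi$ as $c\downarrow0$. So if $c_n\to0$ slowly enough, both $\tau(r)$ and $\tau(r^2)$ tend to $\pi$. Then $\tau(rh)\to0$, $\tau(r^i)\to\pi$ for all $i\geq1$, and $s\to\pi\se\sh$. By \eqref{small}, $m_n=\kappa\delta+o(1)$ and $v_n=\kappa^2/\pi+o(1)$. Finally, $\kappa^2$ tends to $1$ for DR and to $\pi$ for the other tests.
\end{proof}

The next proof hides a covariance in correlated random perturbations of the two regressions. This idea is familiar from lower bounds for covariance functionals \citep{Rob}. Here the mixtures are matched exactly, which yields the sharp constant.

\begin{proposition}\label{propopt}
Let the errors be normal with fixed variances, which may be known, and let $Q$ and $\pi$ be as in Section \ref{secball}. Consider any sequence of tests whose rejection probability has limit superior at most $\alpha$ whenever $\beta=0$ and $\|\ga\|,\|\te\|$ are bounded. For all $\xi>0$ and $t>0$ there is a sequence of parameters with $|\beta|=\xi n^{-1/2}$ and bounded $\|\ga\|,\|\te\|$, along which the power has limit superior at most $G_\infty(\delta\sqrt\pi,1)+t$.
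\end{proposition}

\begin{proof}
Let $c>0$ be a continuity point of $Q$ and let $\mathcal L=\{k:d_k>c\sqrt n\}$. For $k\in\mathcal L$, let $\zeta_k$ and $\zeta_k^*$ be independent normal variables with mean $0$ and variance $n^{-1/2}$. Put
$$\te(\zeta)=\sum_{k\in\mathcal L}\zeta_k\Z'\uv_k/d_k .$$
Then $\Z\te(\zeta)=\sum_{k\in\mathcal L}\zeta_k\uv_k$. With probability tending to one, $\|\te(\zeta)\|^2=\sum_{k\in\mathcal L}\zeta_k^2/d_k\leq2/c$. Put $\varsigma^2=\sh^2+n^{-1/2}$. We use three priors, all with $\te=\te(\zeta)$:
$$\Pi_0:\ \beta=0,\ \ga=\xi\varsigma\sh\te(\zeta^*);\qquad
\Pi_\pm:\ \beta=\pm\xi n^{-1/2},\ \ga=\mp\xi\varsigma^2\te(\zeta).$$
Each gives probability $1-o(1)$ to a ball of fixed radius. In particular, the rejection probability under $\Pi_0$ is at most $\alpha+o(1)$.

Let $X_k,Y_k,\epsilon_k,\eta_k$ denote coordinates in the basis $(\uv_k)$. Under each prior, the pairs $(X_k,Y_k)$ are independent and Gaussian with mean $0$. For $k\in\mathcal L$ we have $X_k=\zeta_k+\eta_k$, and under $\Pi_\pm$,
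$$Y_k=\pm\xi(n^{-1/2}\eta_k-\sh^2\zeta_k)+\epsilon_k .$$
This variable is uncorrelated with $X_k$ and has variance $\se^2+\xi^2\varsigma^2\sh^2n^{-1/2}$. The same is true under $\Pi_0$. So the pairs with $k\in\mathcal L$ have the same law under all three priors.

The other pairs contain no nuisance effects. The likelihood ratio of the data under $(\Pi_++\Pi_-)/2$ against $\Pi_0$ is therefore
$$\Lambda_n=\cosh\Big(\frac{\xi}{\sqrt n\se^2}\sum_{k\notin\mathcal L}X_kY_k\Big)\exp\Big(-\frac{\xi^2}{2n\se^2}\sum_{k\notin\mathcal L}X_k^2\Big).$$
Under $\Pi_0$ it converges in law to $\Lambda=\cosh(mN)\exp(-m^2/2)$, where $N\sim N(0,1)$ and $m=\delta Q([0,c])^{1/2}$.

Put $a=\cosh(mz_{1-\alpha/2})\exp(-m^2/2)$. The average power is at most $a\alpha+\E(\Lambda_n-a)_++o(1)$. Since $\E(\Lambda_n-a)_+=1-\E\min(\Lambda_n,a)$ and $\E\Lambda=1$, this bound tends to
$$a\alpha+\E(\Lambda-a)_+=\E\big(\Lambda1\{|N|>z_{1-\alpha/2}\}\big)=G_\infty(m,1).$$
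Hence some alternative in the fixed ball has power at most $G_\infty(m,1)+o(1)$. Choose $c$ small enough.
\end{proof}

\bigskip
It remains to prove the statements of Section \ref{secex}. There $\Z$ is random, and we verify (A)--(C) in probability. This is enough. For any $t>0$, the bounds hold with non-random constants and rates on a set of designs of probability at least $1-t$, and Proposition \ref{propmain} applies to every sequence of designs from these sets.

We use two standard facts about a matrix $\bm A$ of size $n_1\times n_2$, $n_1\leq n_2$, with independent standard normal entries. First, $\|\bm A\bm A'/n_2-\I\|=\Op(\sqrt{n_1/n_2})$ in operator norm. Second, if $n_1/n_2\to c\in(0,1)$, the spectral distribution of $\bm A\bm A'/n_2$ tends to the Marchenko-Pastur law. This law has compact support in $(0,\infty)$, and its inverse moments of orders two to four are
\begin{equation}\label{mp}
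M_2=\frac1{(1-c)^3},\qquad M_3=\frac{1+c}{(1-c)^5},\qquad M_4=\frac{1+3c+c^2}{(1-c)^7}.
\end{equation}

\begin{proposition}\label{propequi}
Consider the design of Section \ref{secequi}, with $q\geq n$ and $\mathrm{var}(\bm z_i'\ga)$ bounded. Let $\lambda/q$ and $\lambda_X/q$ converge in probability to positive constants.

(a) The level of RFL tends to $\alpha_w$.

(b) Let $q/n\to\infty$, $\bar y=n^{-1}\sum_{k<n}y_k$ and $m^*=\xi\sh/\sqrt{\bar y}$. Given $\Z$, RFL rejects with probability $G(m^*,1)+\op(1)$. Each of the other tests rejects with probability $G(m^*\sqrt{v_n},v_n)+\op(1)$, where $v_n$ is below a constant less than $1$ with probability tending to one. For FLH1 and FLH2, \eqref{flat} holds.

(c) Let $\beta=0$, $\ga=\bm 0$ and $n/q\to c\in(0,1)$. Then the level of FLH2 tends to $G(0,v)$, where $v\to c/(1-c)$ as $\lim\lambda/q\downarrow0$.
\end{proposition}

\begin{proof}
Put $a=1+(q-1)\rho'$. On the orthogonal complement of $\bm 1$ we have $\Z\Z'=a\bm\zeta\bm\zeta'+\bm B$. Here $\bm\zeta$ is standard normal, and $\bm B/(1-\rho')$ is an independent standard Wishart matrix with $q-1$ degrees of freedom. Since $\te=(\rho'/a)(1,\dots,1)'$, we have $\mX=\rho'\sqrt{q/a}\,\bm\zeta$ and $\sh^2=1-\rho'$. For a penalty $t$ of order $q$, the Sherman-Morrison formula gives
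$$\R_t\bm\zeta=\frac{t(\bm B+t\I)^{-1}\bm\zeta}{1+a\bm\zeta'(\bm B+t\I)^{-1}\bm\zeta}.$$
As $\|\bm B\|=\Op(q)$, this shows that $\|\R_t\mX\|=\Op(n^{-1/2})$. Also $\|\mY\|^2+\|\mX\|^2\leq Kn$ with probability tending to one. By the Cauchy-Schwarz inequality, $\sum_k(\bar r_k+\bar r_{X,k})|f_kg_k|=\Op(1)$. Thus (C) holds, and the confounding term in $m_n$ vanishes.

We can choose the intervals so that the ratios of their endpoints tend to $1$. Then $\max_ke_k\to0$. All eigenvalues except $d_n$ are at most $\|\bm B\|$, so (A) holds. For $F$ as in (B), the vectors $[F]\mY$ and $[F]\mX$ have norm $\Op(\sqrt n)$. Their laws are invariant under rotations that fix $\bm 1$, because the law of $\Z$ is. Their directions are therefore uniform in the complement of $\bm 1$, and they are regular. So Proposition \ref{propmain} applies, and (a) follows from \eqref{vnew}.

For (b), interlacing gives $d_k=(1-\rho')q\{1+\op(1)\}$ uniformly for $1<k<n$, while $d_n/q\to\infty$. So $r_k\to r_*$ and $b_k\to b_*>0$ for $1<k<n$, and $r_n,b_n\to0$. Put $h_*=1-r_*$. Substitution in \eqref{kappa} and \eqref{mv} gives
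$$m_n=m^*\,\frac{\kappa-\chi h_*}{r_*}+\op(1),\qquad v_n=\Big(\frac{\kappa-\chi h_*}{r_*}\Big)^2+\op(1).$$
Up to $\op(1)$, $\kappa^2$ equals $r_*^2$ for RFL, $r_*^2+h_*^2$ for FLH1 and FLH2, and $1-2r_*h_*\bar y/\tau(y)$ for DR. The ratio $\bar y/\tau(y)$ is at most $1$ and bounded away from $0$. In the last three cases $\kappa$ thus stays in a compact subset of $(h_*,1)$, which proves (b). By Lemma \ref{lemrank}(a), $G(m^*\sqrt v,v)<G(m^*,1)$ for $v<1$.

For (c), $y$ is constant, so that
$$\kappa^2=\tau(r^2)+\frac{\tau(r^2h^2)}{\tau(r^2)},\qquad v_n=\frac{\tau((\kappa-h)^2r^2)}{\tau(r^2)^2}+\op(1).$$
Let $t=\lim\lambda/\{(1-\rho')q\}$. The averages converge to Marchenko-Pastur integrals over $z$, with $r=t/(t+z)$. As $t\downarrow0$, uniformly on the support, $r=t/z+O(t^2)$ and $\kappa-h=t(1/z-M_3/M_2)+O(t^2)$. Hence $v\to(M_2M_4-M_3^2)/M_2^3$, which equals $c/(1-c)$ by \eqref{mp}.
\end{proof}

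\begin{proposition}\label{propcv}
Let the uncentered nuisance covariates and all errors be independent standard normal variables. Assume \eqref{cvex} and $\beta=0$. Let $\lambda$ and $\lambda_X$ minimize, over $[0,\infty]$, the cross-validated squared errors of the ridge regressions of $\Y$ and $\X$ on $\Z$. Here the intercept is unpenalized and there are $L\geq2$ fixed folds of size $n/L+O(1)$. Then $\lambda/n\to1$ and $\lambda_X/n\to1$ in probability, and each test in Table \ref{tab} rejects with probability tending to one.
\end{proposition}

\begin{proof}
Put $\nu=1-1/L$ and $t=\nu n/(\nu n+\lambda)\in[0,1]$. Let $\Z_i,\ep_i$ belong to fold $i$. Let $\Z_{-i}$ be the centered design of the other folds and $\ep_{-i}$ their errors. In operator norm, $\Z_{-i}'\Z_{-i}=\nu n\{\I+\op(1)\}$ and $\Z_i'\Z_i=(n/L)\{\I+\op(1)\}$. The vector $\av_i=\Z_{-i}'\ep_{-i}/(\nu n)$ satisfies
$$\|\av_i\|^2=\frac q{\nu n}\{1+\op(1)\},\qquad\ga'\av_i=\op(q/n),$$
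and $\|\ga\|^2=q/n$. Uniformly in $\lambda$, the ridge estimate $\hat\ga_i$ from the other folds therefore satisfies
$$\|\hat\ga_i-t(\ga+\av_i)\|=\op(\sqrt{q/n}).$$

We have $\|\Z_i'\ep_i\|=\Op(\sqrt{nq})$. By independence, $\ep_i'\Z_i\ga$ and $\ep_i'\Z_i\av_i$ are $\Op(\sqrt q)$. So $\ep_i'\Z_i(\hat\ga_i-\ga)=\op(q)$, uniformly in $\lambda$. The fitted intercept and the mean of $\ep_i-\Z_i(\hat\ga_i-\ga)$ are uniformly $\Op(q/n)$. Hence the intercept changes the squared error by $\Op(q^2/n)=\op(q)$. Summing over the folds, the cross-validation criterion equals
$$\|\ep\|^2+q\{(1-t)^2+t^2/\nu\}+\op(q),$$
uniformly in $\lambda$. The expression in braces has its unique minimum at $t=\nu/(1+\nu)$, which corresponds to $\lambda=n$. So $\lambda/n\to1$, and in the same way $\lambda_X/n\to1$.

Choose intervals with endpoints $n\{1+o(1)\}$. The $q$ non-zero eigenvalues are $n\{1+\op(1)\}$, so on them $r_k$ and $r_{X,k}$ tend to $1/2$. Further, $f=g$ and $\sum_kf_k^2=q\{1+\op(1)\}=\op(n)$. Thus (A) and (B) hold, and $\kappa$ and $s$ tend to $1$. On the non-zero eigenvalues, $\phi_k\geq1/8-\op(1)$ for each test. Hence
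$$m_n\geq\{1/8-\op(1)\}\,q/\sqrt n\to\infty .$$
Since $\max_ke_k\to0$ and $\sqrt n\,\tau(|fg|)=\Op(q/\sqrt n)$, condition (C) holds too. Proposition \ref{propmain} completes the proof.
\end{proof}

\end{document}
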